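# The Price of Sparsity in Pruning Multivariate Dyadic Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate dyadic regression trees (MDRTs) of Liu and Chen use a penalty that is exponential in the number of active variables. They are fitted by growing a tree and pruning it greedily. We study how far the pruning stage can be improved.

With constant leaves, optimal pruning has no polynomial-time algorithm unless FPT = W[1]. Suppose further that 3-SAT with $V$ clauses needs time $\exp(V^{1-o(1)})$, and fix $\theta\in(0,1]$. Then relative accuracy $2^{-(\log n)^\theta}$ on $n$ observations needs time $\exp((\log n)^{1+\theta-o(1)})$. With linear leaves and up to $w=2^{(\log n)^\theta}$ unsplit active variables per node, the same time is needed even for a factor $n^{1-\delta}$. These are worst-case bounds, and they hold on trees that the growing stage is forced to produce.

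We match both exponents by a randomized $(1+\varepsilon)$-approximation that uses $\widetilde O(p\,n^{1+\log_2(w(1+1/\varepsilon))})$ operations for $p$ responses. Greedy pruning, in contrast, can miss the optimum by a factor of order $n^{1/3}/\log n$.

## 1 Introduction

A regression tree is often wanted both as a predictor and as a short list of variables to measure. A charge per leaf serves the first purpose, but it does not distinguish a new variable from one already in use. Liu and Chen [10] therefore add a term that is exponential in the number of distinct variables. They analyze the exact minimizer of the resulting criterion, and compute an estimate in the manner of CART: grow a large tree, then prune it.

In CART [3] the second stage is solved exactly by one pass over the tree. For MDRTs it is a heuristic without a guarantee. The difficulty is that a variable is paid for once, however many branches use it. It is natural to ask whether a better algorithm can restore exact pruning and, if not, what accuracy costs.

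Earlier work on pruning falls into three groups.

1. *Penalties depending on the size of the tree.* These can be minimized in polynomial time, even when they are not additive [3, 1, 17].
2. *Feature costs.* The closest work is that of Nan, Wang and Saligrama [14]. They prune forests in polynomial time when the objective is linear in the indicators of feature use. The MDRT penalty is not of this form.
3. *Richer operations or models.* Harviainen et al. [8] prove hardness for subtree raising and for ensembles. In their setting, collapsing subtrees of a single tree remains polynomial.

Subset selection in linear regression is also hard [15, 7]. That fact says nothing about constant leaves. Nor does it determine the complexity of the MDRT criterion, whose minimizers use at most $\log_2 n$ variables. The problem instead resembles those with limited nondeterminism [16].

We make two main contributions. First, we prove lower bounds for MDRT pruning, one of which holds when collapsing subtrees of a single tree is the only operation. Second, we give an approximation scheme with matching exponents. We know of no earlier lower bound or approximation guarantee for this problem.

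Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 exhibits data on which greedy pruning fails. Section 6 concludes.

## 2 Pruning Multivariate Dyadic Regression Trees

Logarithms are to base 2. The polynomial order $m$ and a rational $\lambda>0$ are fixed, and $n$ is large enough that $\lambda\log n\ge2$. The data are $(\mathbf x^i,\mathbf y^i)\in[0,1]^d\times[-1,1]^p$ for $i=1,\dots,n$.

We are given a dyadic tree $T_0$ in which every cell contains data. An internal node $b$ halves its cell along a variable $j(b)$. Let $P(b)$ be the set of variables split at proper ancestors of $b$. Each node has an active set $\mathcal A_0(b)$, subject to the two rules of [10]: it contains $P(b)$, and it contains the active set of the parent.

For a set $A$ of variables, fit a polynomial of degree at most $m$ in $A$ to the data in the cell of $b$ by least squares. Let $\widehat R(b,A)$ be the residual sum of squares divided by $n$.

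A *pruning* $T$ is obtained by collapsing subtrees of $T_0$ and choosing active sets $\mathcal A(b)\subseteq\mathcal A_0(b)$ that obey the two rules. Let $S_T$ be the union of its active sets and $r_T=|S_T|$. Let $1/N_T$ be the smallest side length of its cells, and $|\pi(T)|$ its number of leaves. The criterion of [10] is

$$\widehat C(T)=\sum_{t\in\mathrm{term}(T)}\widehat R(t,\mathcal A(t))+a\,|\pi(T)|+\phi(N_T,r_T),\tag{1}$$

where

$$a=\lambda\frac pn\log d,\qquad \phi(N,r)=\lambda\frac pn(\log n)(r+1)^m(N+1)^r .$$

We call the sum in (1) the *error*. Let $T^*$ be an optimal pruning and $\widehat C^*$ its cost. An algorithm *achieves factor* $F$ if, with probability at least $2/3$, it returns a pruning of cost at most $F\widehat C^*$.

The root with an empty active set costs at most $p+a+\phi(1,0)$, so it achieves factor $O(n/\log n)$. Comparing $T^*$ with it gives

$$(N_{T^*}+1)^{r_{T^*}}\le 1+\frac n{\lambda\log n}\le n.\tag{2}$$

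In particular, $r_{T^*}\le\log n$ and $N_{T^*}\le n$.

**Definition 1** (width). *Let $J(b)=(\mathcal A_0(b)\cup\{j(b)\})\setminus P(b)$, omitting $j(b)$ at leaves. The width of $T_0$ is $w=\max\{1,\max_b|J(b)|\}$.*

The growing stage of [10] repeatedly adds a variable to the active set of a leaf, or splits a leaf along an active variable. The *gain* of an action is the resulting drop in error. An action of positive gain is chosen either greedily or with probability proportional to its gain.

For $m=0$, adding a variable has no gain. In that case we allow a split along any variable and take $\mathcal A_0(b)=P(b)$. Thus $w=1$ when $m=0$.

**Definition 2** (forced instance). *An instance is forced if every maximal sequence of positive-gain actions, started from the root with an empty active set, ends in $T_0$.*

On a forced instance, greedy growth and every randomized restart give the same tree.

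The input consists of the data, the tree, the leaf of each observation, and the values $\widehat R(b,\mathcal A_0(b))$ found during growth. Upper bounds count arithmetic operations and random draws, and $\widetilde O$ hides powers of $\log n$. Lower bounds refer to ordinary bit complexity. For entries of $O(\log n)$ bits, the two counts for our algorithms differ by at most a polynomial factor.

## 3 Complexity Properties

The quantitative bounds are calibrated against the following assumption.

**Assumption 1** *For no $\delta>0$ can a randomized algorithm decide 3-SAT with $V$ clauses in time $\exp(O(V^{1-\delta}))$.*

This is weaker than the exponential time hypothesis (ETH), which recent preprints report to be false [4, 20]. To our knowledge those results do not contradict Assumption 1. We state the main theorem as a reduction, so that it can be read against any bound for 3-SAT.

**Theorem 1** *Fix $\theta\in(0,1]$ and $\kappa\ge1$. Consider only forced instances with $p=1$ and $d\le n$.*

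*(i) If a polynomial-time algorithm achieves factor $1+1/n$ for $m=0$, then $k$-Clique on $g$ vertices can be decided in time $2^{O(k)}g^{O(1)}$.*

*(ii) Suppose that an algorithm running in time $\exp(O((\log n)^\kappa))$ achieves either*

- *(a) factor $1+2^{-(\log n)^\theta}$ for $m=0$, or*
- *(b) factor $n^{1-\delta}$, for some fixed $\delta>0$, for $m=1$ and $w\le2^{(\log n)^\theta}$.*

*Then 3-SAT with $V$ clauses can be decided in time $\exp(V^{\kappa/(1+\theta)+o(1)})$. Under Assumption 1, therefore, $\kappa\ge1+\theta$.*

**Remark 1** The reductions are deterministic, so the resulting algorithm is randomized only if the pruning algorithm is. Since Clique is W[1]-complete [5], part (i) rules out deterministic exact pruning in polynomial time unless FPT = W[1]. The same holds for a fully polynomial approximation scheme.

**Remark 2** Theorem 2 below attains $\kappa=1+\theta$ in both (a) and (b). In case (b) it does so with factor $1+\varepsilon$ for any fixed $\varepsilon$. Under Assumption 1, improving polynomially on the bare root thus requires the same exponent as near-optimal pruning.

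**Remark 3** For $d\le n$, the minimizer of (1) over *all* MDRTs of order $m$ can be found in $p\exp(O(\log^2n))$ operations. Enumerate $N$ and $S$ with $(N+1)^{|S|}\le n$, and run the dynamic program of [2] over the at most $(2N)^{|S|}\le n^2$ dyadic cells. Under Assumption 1, part (a) with $\theta=1$ shows that exact pruning of one given tree requires the same exponent 2.

**Proof of Theorem 1.** We first show how to make the growing stage reproduce any list of small regression problems. We then encode Clique and Hitting Set in such lists.

There are $g$ *items*. Let $\Omega$ be a discrete cube with the uniform measure. A *gadget* consists of mean-zero functions $\xi_1,\dots,\xi_g:\Omega\to[-1,1]$ and $\eta:\Omega\to[-2,2]$, together with a loss $\mathcal E_i(X)$ for each set $X$ of items. Write $1_u$ for the indicator of $u\in X$.

For $m=0$, let $\Omega=\{\pm1\}^3$ with coordinates $e_0,e_1,e_2$. Every $\xi_v$ that is not specified equals $e_0$.

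- *Vertex gadget.* Take $\xi_u=e_1$ and $\eta=e_1$. The loss is $1-1_u$.
- *Edge gadget.* Take $\xi_u=e_1$, $\xi_v=e_2$ and $\eta=e_1+e_1e_2$. The loss is $2-1_u-1_u1_v$.

In both cases we call $u$ the *first item*.

For $m=1$, let $W$ be a nonempty set of items and $0<\zeta\le1$. Let $e_0$ and $e_v$, $v\in W$, be distinct nonconstant Walsh characters of $\Omega$.

- *Set gadget.* Take $\xi_v=(e_0+\zeta e_v)/2$ for $v\in W$, $\xi_v=0$ otherwise, and $\eta=\frac2{|W|}\sum_{v\in W}\xi_v$. The loss is the residual variance of $\eta$ after linear regression on $\{\xi_v:v\in X\cap W\}$.

This loss is at least 1 if $X\cap W=\emptyset$. Otherwise it is at most $\zeta^2$, as one sees by using $2\xi_v$ as the predictor.

For either $m$, a *null gadget* has all $\xi_v=e_0$, $\eta=0$ and loss 0.

**Lemma 1** *Let $H=2^{L-1}$ gadgets be given, for the same $m\in\{0,1\}$ and on the same $\Omega$. Let $n$ be a multiple of $4^L|\Omega|$. Put $\nu=1/(16H)$ and $\mathcal E=\sum_i\mathcal E_i$. In polynomial time one can construct a forced instance with $n$ observations, $p=1$ and $d=g+L$, with the following properties.*

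1. *For each item set $X$, some pruning costs at most $\nu\mathcal E(X)+\phi(2,L+|X|)+8Ha$.*
2. *A pruning whose active items form the set $X$ has error at least $\nu\mathcal E(X)$. If $X\ne\emptyset$, it has $N_T=2$ and $r_T=L+|X|$.*
3. *For $m=1$, the width is the largest $|W|$ among the set gadgets (or 1 if there are none).*

**Proof.** Take equally many observations for each $(s,s',\omega)\in\{\pm1\}^L\times\{\pm1\}^L\times\Omega$. The signs $s_1,\dots,s_{L-1}$ select a gadget, whose functions are evaluated at $\omega$. Define $L$ *address variables* $z_l$, one variable $x_v$ per item, and the response by

$$z_l=\tfrac12+\tfrac38s_l+\tfrac1{16}s_l',\qquad 
x_v=\begin{cases}\frac12+\frac38\xi_v,&m=0,\\[2pt] \frac14+\frac18\xi_v,&m=1,\end{cases}\qquad 
y=\frac1{2L}\sum_{l=1}^Ls_1\cdots s_l+\frac14s_L\eta .$$

The first part of $y$ is a staircase, a structure known to guide greedy trees [19].

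A second split along any $z_l$ leaves all the data of the cell on one side, so it has no gain. The same holds for a second split along $x_v$ when $m=0$, and for any split along $x_v$ when $m=1$.

*Growth above depth $L$.* Consider a cell on which exactly $s_1,\dots,s_{l-1}$ are fixed, where $l\le L$, with active set $\{z_1,\dots,z_{l-1}\}$. Given $(s,s')$, each $\xi_v$ and $\eta$ has mean zero. Moreover, on this cell $s_L$ is a fair sign, independent of the selected gadget and of $\omega$. Hence every $\xi_v$ is orthogonal to $y$ and to every function of $(s,s')$. No action on an item has any gain.

Among the nonconstant signs $s_i,s_i'$, only $s_l$ is correlated with $y$. For $m=0$, the only action of positive gain is therefore the split along $z_l$. For $m=1$, it is the addition of $z_l$. After that addition, all further additions still have zero gain. The split along $z_l$ has positive gain, because the residual remains correlated with $s_l$.

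By induction, growth produces the complete tree on $z_1,\dots,z_L$.

*Growth from depth $L$.* On a cell of depth $L$, the response is a constant plus or minus $\eta/4$, and the address variables are independent of $\omega$.

- A null gadget allows no action of positive gain.
- A vertex gadget forces one split, along $x_u$.
- An edge gadget forces a split along $x_u$, followed by splits along $x_v$ in both children.
- In a set gadget, the $\xi_v$ with $v\in W$ are linearly independent, and each has a nonzero coefficient in $\eta$. Until all of them are active, the residual is a nonzero element of their span. Some further item of $W$ then has positive gain, so growth adds exactly $W$.

The instance is therefore forced, and property 3 holds.

*Costs.* Each gadget occupies two cells of depth $L$, of total mass $1/H$. Keep all address splits, and keep whatever can be kept below them using only the items in $X$. This gives error $\nu\mathcal E(X)$ and at most $8H$ leaves, which proves property 1.

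No pruning with active items $X$ does better on a cell of depth $L$ that it retains. A leaf of smaller depth fits a function of $(s,s')$, so it leaves all of $s_L\eta/4$ unexplained. This proves the error bound in property 2. Finally, an item can be active only at depth $L$ or more, where all the address variables are active. □

Every leaf in this construction holds at least $2^L$ observations, and every fitted model has full rank. A fixed minimum cell size and the rank condition of [10] therefore do not affect the growth for large $L$.

**Lemma 2** *Let $G$ be a graph on $g$ vertices, with $g$ sufficiently large, and let $5\log g\le k\le g$. In time $2^{O(k)}$ one can construct a forced instance with $m=0$, $p=1$, $d\le n$ and $k\le\log n=O(k)$. The cost of any pruning within factor $1+g^{-3}$ of the optimum determines whether $G$ has a $k$-clique.*

**Proof.** The items are the vertices. Use one edge gadget for each edge, oriented arbitrarily. Add vertex gadgets until each vertex is the first item of exactly $10g$ gadgets. Pad with null gadgets up to a power of two $H<20g^2$. If $e(X)$ denotes the number of edges inside $X$, then

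$$\mathcal E(X)=\mathcal E(\emptyset)-10g|X|-e(X),\qquad \mathcal E(\emptyset)\le11g^2.$$

Put $\psi(i)=\phi(2,L+i)/\nu$, so that $\psi(i+1)=3\psi(i)$. Doubling $n$ reduces $(\log n)/n$ by a factor less than 2. We can therefore choose a power of two $n$ with

$$7g<\psi(k)\le14g.$$

Then $n/\log n\asymp H3^{L+k}/g$, so $3^k\le n\le2^{O(k)}$. Since $2^k\ge g^5$, we also have $n\ge 4^L|\Omega|$ and $n\ge d$. Apply Lemma 1.

Let $F(X)=\mathcal E(X)+\psi(|X|)$.

- If $|X|>k$, removing a vertex raises $\mathcal E$ by at most $11g$ and lowers $\psi$ by more than $14g$.
- If $|X|<k$, adding a vertex lowers $\mathcal E$ by at least $10g$ and raises $\psi$ by at most $28g/3$.

The minimum of $F$ is therefore

$$F^*=\mathcal E(\emptyset)-10gk+\psi(k)-\max_{|X|=k}e(X)\le\mathcal E(\emptyset).$$

A pruning with no active item costs at least $\nu\mathcal E(\emptyset)\ge\nu F^*$. Any other pruning costs at least $\nu F(X)$, where $X$ is its set of active items. Also $8Ha/\nu\le56g\,3^{-k}\le1/4$, so $\widehat C^*\le\nu(F^*+1/4)$.

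A pruning $T$ within factor $1+g^{-3}$ of the optimum thus satisfies

$$F^*\le\widehat C(T)/\nu\le F^*+\tfrac14+\tfrac{12}g<F^*+\tfrac12.$$

This determines the integer $\max_{|X|=k}e(X)$. □

*Part (i).* Given a graph on $g$ vertices and $k\le g$, add $\lceil10\log g\rceil$ vertices adjacent to all others, and increase $k$ by the same amount. For large $g$, Lemma 2 applies to the new instance, and $n=2^{O(k)}g^{O(1)}$. Accuracy $1/n$ suffices, since $n$ is at least the fifth power of the new number of vertices.

*Part (ii)(a).* We use the consistency graph of [6]. Put $k=\lceil20V^{1/(1+\theta)}\rceil$, and divide the clauses into $k$ groups of size at most $h\le k^\theta/20+1$. A vertex is a group together with an assignment to its variables that satisfies its clauses. Join two vertices when they belong to different groups and are consistent. The formula is satisfiable exactly when this graph has a $k$-clique.

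We may assume that every group has a vertex. Then $k\le g\le k8^h$, so $\log g\le k^\theta/5$ for large $V$. Lemma 2 applies, and

$$2^{-(\log n)^\theta}\le2^{-k^\theta}\le g^{-3}.$$

The total running time is $\exp(O(k^\kappa))$, as required.

*Part (ii)(b).* A *projection game* is a bipartite graph with an alphabet $\Sigma$ and a map $f_e:\Sigma\to\Sigma$ for each edge $e$. A labeling satisfies $e$ if $f_e$ sends the label of its left endpoint to the label of its right endpoint. We use the theorem of Moshkovitz and Raz, in the bi-regular form stated in [12].

**Lemma 3** [13, 12] *For each fixed $\gamma>0$, 3-SAT with $V$ clauses reduces in polynomial time to a projection game on a bi-regular graph with $V'\le V^{1+o(1)}$ vertices, constant degrees and a constant alphabet. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.*

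Fix an integer $\rho\ge\max\{4,3/\delta\}$ and take $\gamma<1/(128\rho^2)$. By taking disjoint copies of the game, assume that each side has at least $V$ vertices.

Put $k=\lceil K(V')^{1/(1+\theta)}\rceil$ for a large constant $K$. Divide each side into $k$ blocks whose sizes differ by at most one. Each block has at most $h\le k^\theta/K+1$ vertices. An item is a block together with a labeling of its vertices.

Following Lund and Yannakakis [11], define a set $W_{e,Z}$ for each edge $e=(v,v')$ and each $Z\subseteq\Sigma$. It consists of

- the items that give $v$ a label in $f_e^{-1}(Z)$, and
- the items that give $v'$ a label outside $Z$.

There are $O(k^2)$ such sets. Each is nonempty and has size at most $2|\Sigma|^h\le2^{k^\theta}$, once $K$ and $V$ are large.

A satisfying labeling yields $2k$ items that meet every set. Conversely, suppose that $X$ meets every set and $|X|\le\rho k$. Give each vertex the list of labels assigned to it by the items of $X$. Taking $Z$ to be the list of $v'$ shows that the two lists of every edge contain a satisfying pair.

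By bi-regularity, each endpoint of a random edge has expected list size at most $2\rho$. At least half of the edges therefore have both lists of size at most $8\rho$. A random choice from the lists satisfies an expected fraction at least $1/(128\rho^2)>\gamma$ of the edges. So the formula is satisfiable.

Now use one set gadget for each $W_{e,Z}$, padded to $H=O(k^2)$, with $|\Omega|=O(2^{k^\theta})$. Let $n\ge4$ be the least power of two with $\phi(2,L+\rho k)\le\nu$, and let $\zeta=1/n$. Then

$$3^{\rho k}\le n\le3^{\rho k}k^{O(1)}.$$

Lemma 1 applies, with $d\le n$ and $w\le2^{(\log n)^\theta}$.

If the formula is satisfiable, then

$$\widehat C^*\le n^{-2}+\phi(2,L+2k)+8Ha\le2\phi(2,L+2k).$$

If it is not, the active items of any pruning either miss some set or number more than $\rho k$. Hence

$$\widehat C^*\ge\min\{\nu,\phi(2,L+\rho k)\}=\phi(2,L+\rho k).$$

The ratio of these two bounds is at least $3^{(\rho-2)k}/2>n^{1-3/\rho}\ge n^{1-\delta}$ for large $V$. The algorithm therefore decides satisfiability in time $\exp(O(k^\kappa))$. This completes the proof of Theorem 1. □

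## 4 Computational Algorithm

Our algorithm builds the set of variables from the empty set, sampling each new variable where the excess cost lies. The underlying principle is that of Skowron and Faliszewski [18] for minimizing uncovered elements; see [9] for extensions. The pruning cost is not a coverage function, because splits depend on their ancestors and every leaf is charged. The new ingredient is a random walk that makes the principle apply nevertheless.

Let $\widehat C_0\ge0$ be the minimum of (1) over all prunings when the term $\phi$ is omitted.

**Theorem 2** *For every fixed $m$, every instance of width $w$ and every $\varepsilon>0$, a randomized algorithm using $\widetilde O(p\,n^{1+\log(w(1+1/\varepsilon))})$ operations returns, with probability at least $2/3$, a pruning $T$ with*

$$\widehat C(T)\le\widehat C^*+\varepsilon(\widehat C^*-\widehat C_0)\le(1+\varepsilon)\widehat C^*.\tag{3}$$

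**Remark 4** The first bound in (3) is relative to the *excess* over ordinary cost-complexity pruning. Residual error that no pruning can remove does not weaken it.

Fix a power of two $N\le n$. Let $T_N$ be the largest rooted subtree of $T_0$ whose cells have all sides at least $1/N$. For a set $S$ of variables, call a node $b$ *open* if it is internal in $T_N$ and $j(b)\in S$. Writing $b',b''$ for its children, define

$$\ell_b(S)=\widehat R(b,S\cap\mathcal A_0(b))+a,\qquad 
c_b(S)=\begin{cases}\min\{\ell_b(S),\,c_{b'}(S)+c_{b''}(S)\},&b\text{ open},\\ \ell_b(S),&\text{otherwise.}\end{cases}$$

These functions are nonincreasing in $S$. With $[d]=\{1,\dots,d\}$, put $D_b(S)=c_b(S)-c_b([d])\ge0$. We omit the subscript at the root.

The value $c(S)$ is the least error plus leaf charge among the prunings with $N_T\le N$ and $S_T\subseteq S$. The recursion yields a pruning $T_{N,S}$ that attains it.

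The *walk* starts at the root. From an open node it moves to a child $b'$ with probability proportional to $D_{b'}(S)$, choosing arbitrarily if both values are zero. It stops at the first node $t$ that is not open.

**Lemma 4** *For all sets $S\subseteq\bar S$, the walk defined by $S$ satisfies*

$$c(S)-c(\bar S)\le D(S)\cdot\Pr\{J(t)\cap(\bar S\setminus S)\ne\emptyset\}.$$

**Proof.** For a node $b$ with $P(b)\subseteq S$, let $q_b$ be this probability for the walk started at $b$. We show by induction from the leaves that

$$c_b(S)-c_b(\bar S)\le q_bD_b(S).\tag{4}$$

If $q_b=1$, this follows from $c_b(\bar S)\ge c_b([d])$.

Suppose that $q_b<1$. A variable in $\mathcal A_0(b)\cap(\bar S\setminus S)$ would lie in $J(t)$ for every possible endpoint $t$, because active sets are nested and $P(t)\subseteq S$. So there is no such variable, and $\ell_b(\bar S)=\ell_b(S)=:\ell$.

If the walk stops at $b$, then $q_b=0$. In that case $b$ is not open for $\bar S$ either, and both sides of (4) vanish.

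Otherwise, put $\sigma=c_{b'}+c_{b''}$. The induction hypothesis and the transition rule give

$$\sigma(S)-\sigma(\bar S)\le q_{b'}D_{b'}(S)+q_{b''}D_{b''}(S)=q_b\big(\sigma(S)-\sigma([d])\big).$$

The function $\min\{\ell,\cdot\}$ is concave and nondecreasing, and $\ell\ge\ell_b([d])$. Therefore

$$c_b(\bar S)\ge(1-q_b)\min\{\ell,\sigma(S)\}+q_b\min\{\ell,\sigma([d])\}\ge(1-q_b)c_b(S)+q_bc_b([d]),$$

which is (4). □

**Proof of Theorem 2.** Put $\beta=w(1+1/\varepsilon)$. A *trial* starts from $S=\emptyset$ and performs the following step $\lfloor\log n\rfloor$ times:

> Run the walk. If $J(t)\setminus S$ is nonempty, add a uniformly random element of it to $S$.

The trial records $T_{N,S}$ for every set $S$ that it visits. We run $\lceil2\beta^{\log n}\rceil$ trials for each $N$, and return the cheapest recorded pruning.

Consider $N=N_{T^*}$ and $S^*=S_{T^*}$. Suppose that $S\subseteq S^*$ and $D(S)>(1+\varepsilon)D(S^*)$. By Lemma 4, the set $J(t)$ meets $S^*\setminus S$ with probability at least

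$$1-\frac{D(S^*)}{D(S)}\ge\frac\varepsilon{1+\varepsilon}.$$

So the step adds an element of $S^*$ with probability at least $1/\beta$.

By (2), $|S^*|\le\log n$. With probability at least $\beta^{-|S^*|}$, a trial therefore visits some $S\subseteq S^*$ with $D(S)\le(1+\varepsilon)D(S^*)$. For this set,

$$\widehat C(T_{N,S})\le c(S^*)+\varepsilon D(S^*)+\phi(N,|S^*|)\le\widehat C^*+\varepsilon(\widehat C^*-\widehat C_0).$$

All trials fail with probability at most $e^{-2}$.

Each fit involves at most $(1+\log n)^m$ monomials. The normal equations at all nodes are obtained by summing moments from the leaves upward. One step thus takes $\widetilde O(np)$ operations, and $\beta^{\log n}=n^{\log\beta}$. □

Theorem 1(ii)(a) concerns accuracies that tend to zero. One might hope to extend it, showing that the exponent of $n$ must also grow as a *fixed* $\varepsilon$ becomes small. The next result shows that this is impossible if 3-SAT has subexponential algorithms, as reported in [4, 20]. We have not verified those reports, so we keep their conclusion as an explicit hypothesis.

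**Theorem 3** *Suppose that, for every $\tau'>0$, 3-SAT with $V$ clauses can be decided in randomized time $O(2^{\tau'V})$. Let $m=0$ and $d\le n$. Then for all fixed $\varepsilon,\tau\in(0,1)$, factor $1+\varepsilon$ can be achieved with $\widetilde O(np+n^{1+\tau})$ operations.*

**Proof.** We try all $O(\log^2n)$ pairs $(N,k)$ allowed by (2) and keep the cheapest result. It suffices to consider $(N,k)=(N_{T^*},r_{T^*})$. Let $S^*=S_{T^*}$ and $\beta=1+1/\varepsilon$.

If $\beta^k\le n^\tau$, then $\lceil2\beta^k\rceil$ trials of the previous algorithm suffice. Otherwise $k=\Omega(\log n)$, and (2) gives $N+1\le\beta^{1/\tau}$. Every pruning with $N_T\le N$ and $r_T\le k$ then has leaf charge at most

$$aN^k\le\Big(\frac N{N+1}\Big)^k\phi(N,k)=o(\widehat C^*).$$

For an internal node $b$ of $T_N$, let $\Delta_b\ge0$ be the gain of its split and $E_b=P(b)\cup\{j(b)\}$. Define

$$U(S)=\sum_{b:\,E_b\not\subseteq S}\Delta_b,\qquad U^*=U(S^*).$$

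The largest pruning of $T_N$ that splits only along $S$ has error equal to that of $T_N$ plus $U(S)$. For large $n$, it is therefore enough to find $S$ with $|S|\le k$ and $U(S)\le(1+\frac45\varepsilon)U^*$.

Choose constants $\rho>1$, $\delta=\varepsilon/(5\rho)$ and an integer $h$ such that $1-1/\rho\ge2^{-\tau}$ and $\delta\ge2^{-\tau h}$.

*Sampling.* Start from $S=\emptyset$. While $|S|\le k$ and $U(S)>0$, draw a node $b$ with $E_b\not\subseteq S$ with probability $\Delta_b/U(S)$, and add $E_b$ to $S$.

Call $S\subseteq S^*$ *ready* if both of the following hold:

1. $U(S)\le\rho U^*$.
2. The nodes with $E_b\subseteq S^*$ and $|E_b\setminus S|>h$ have total gain at most $\delta U(S)$.

If condition 1 fails, the next set is a larger subset of $S^*$ with probability at least $2^{-\tau}$. If condition 2 fails, it is a subset of $S^*$ with more than $h$ new elements with probability at least $2^{-\tau h}$. The set $S^*$ is itself ready. By induction on $|S^*\setminus S|$, a run visits a ready set with probability at least $2^{-\tau k}\ge n^{-\tau}$.

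*Completion.* Apply the following procedure to every visited set $S$ with $|S|\le k$. If $U(S)=0$, there is nothing to do.

Call $b$ *short* if $1\le|E_b\setminus S|\le h$. Let $Z$ consist of the variables $j$ for which the short nodes with $j\in E_b\setminus S$ have total gain at least $\delta U(S)/k$. Then $|Z|\le hk/\delta$.

For $X\subseteq Z$, let $G(X)$ be the total gain of the short nodes with $E_b\setminus S\subseteq X$. Clearly $U(S\cup X)\le U(S)-G(X)$. If $S$ is ready, then

$$G(S^*\cap Z)\ge U(S)-U^*-2\delta U(S).$$

Indeed, the nodes that are not short account for a loss of at most $\delta U(S)$. The at most $k$ variables of $S^*\setminus(S\cup Z)$ account for at most the same amount.

Draw $\lceil(|Z|+3)/\delta^2\rceil=O(k)$ independent nodes from the distribution used above. Let $\widehat G(X)$ be the fraction of them that are short and have $E_b\setminus S\subseteq X$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,

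$$|\widehat G(X)-G(X)/U(S)|\le\delta\quad\text{for all }X\subseteq Z.$$

Let $X$ maximize $\widehat G$ subject to $|X|\le k-|S|$. On this event, and for ready $S$,

$$U(S\cup X)\le U^*+4\delta U(S)\le(1+\tfrac45\varepsilon)U^*.$$

A sum of $O(k)$ bits has a Boolean circuit of size $O(k)$. The size constraint on $X$ and any threshold on $\widehat G(X)$ can thus be expressed by $O(k)$ clauses. A maximizer is found with $O(k)$ calls to 3-SAT, each amplified to small error. Taking $\tau'$ small enough, this costs $2^{\tau k}k^{O(1)}$ time.

The rest of a run takes $\widetilde O(n)$ operations, and $O(n^\tau)$ runs suffice. □

## 5 A Synthetic Example

The pruning rule of [10] repeatedly performs the merge of two leaves, or the deletion of an active variable, that gives the cheapest result. It returns the best tree on this path. For $m=0$ only merges are available, and a merge restores the active set of the parent. The following bound needs no complexity assumption.

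**Proposition 1** *For infinitely many $n$ there is a forced instance with $m=0$, $p=1$ and $d=O(\log n)$ on which greedy pruning returns a tree of cost $\Omega(n^{1/3}/\log n)\cdot\widehat C^*$.*

**Proof.** Apply Lemma 1 with $n=8^L$ and $L$ large. Use one main item and $K=3L$ decoys. The main item has $H-K$ vertex gadgets. Each decoy has one vertex gadget with $\eta=2e_1$, and hence with loss $4(1-1_u)$. The proof of Lemma 1 is unchanged by this scaling.

Keeping only the main item gives

$$\widehat C^*\le4K\nu+\phi(2,L+1)+8Ha=O(n^{-1/3}\log n).$$

Every split along the main item has two leaves as children, and undoing it raises the error by $\nu/2$. Undoing a decoy split raises the error by $2\nu$. Each decoy is split in two cells, so the first decoy merge changes neither $r_T$ nor $N_T$. Greedy pruning therefore undoes all the main splits before it undoes any decoy split.

Every tree on the greedy path thus either contains all the decoys or lacks the main item. In the first case its cost is at least $\phi(2,K)\ge1$. In the second case its cost is at least $\nu(H-K)\ge1/32$. □

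By comparison, take $\varepsilon=\log n$ in Theorem 2. This achieves factor $1+\log n$ on every instance with $m=0$, using $\widetilde O(np)$ operations.

## 6 Conclusions

The sparsity term of the MDRT criterion makes exact pruning hard. Under Assumption 1, the best running time has the form $\exp((\log n)^{1+\theta\pm o(1)})$ in two settings: accuracy $2^{-(\log n)^\theta}$ with constant leaves, and width $2^{(\log n)^\theta}$ with linear leaves. For fixed width and accuracy, a simple sampling scheme runs in polynomial time, whereas the greedy rule can be off by a polynomial factor.

The lower bounds concern worst-case data. They do not exclude faster pruning on samples from a fixed sparse model. It also remains open whether the almost linear bound of Theorem 3 extends to polynomial leaves of bounded width.
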